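\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{\bf A 2.7-Approximation for Facility Location with Hard Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study metric Capacitated Facility Location (CFL) with arbitrary opening costs and arbitrary hard capacities. The best published ratios are $9.0927$ by LP rounding [Kao, 2021] and $5+\eps$ by local search [Bansal et al., ESA~2012]. We give a deterministic polynomial-time $2.7$-approximation. The algorithm is a local search on a modified objective, in which open facilities pay for their load and cheap facilities can be rented by the unit near expensive ones that have been closed.

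\smallskip

When the opening costs lie within a constant factor of each other, the ratio improves to $1+\sqrt2+\eps$. This covers CFL with cardinality facility cost (CFL-CFC). Both guarantees are measured against the integral optimum.
\end{abstract}

\section{Introduction}

An instance of facility location with hard capacities (CFL) consists of facilities $\F$ and clients $\D$ in a common metric $c$. Facility $i$ can be opened at most once, at cost $o_i$, and it can then serve up to $u_i$ clients. Every client has to be served by an open facility. We minimize the opening cost plus the total distance from the clients to the facilities serving them.

\smallskip

The approximability of capacitated facility location has been studied since the work of Shmoys, Tardos, and Aardal~\cite{STA}, and the best ratios have come from local search. For uniform capacities, the analysis of Korupolu et al.~\cite{KPR} was sharpened by Chudak and Williamson~\cite{CW} and then by Aggarwal et al.~\cite{Agg}, who reached $3+\eps$. For general capacities, P\'al et al.~\cite{PTW} gave the first constant ratio. After improvements by Mahdian and P\'al~\cite{MP} and Zhang et al.~\cite{ZCY}, Bansal et al.~\cite{BGG} obtained $5+\eps$ in 2012. Papers from late 2026 still report this as the best ratio~\cite{Dab,FW}.

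\smallskip

LP-based algorithms arrived later, since the natural relaxation has an unbounded integrality gap. An, Singh, and Svensson~\cite{ASS} introduced the multi-commodity flow network (MFN) relaxation and rounded it within a factor of $288$. Kao~\cite{Kao} lowered this factor to $(10+\sqrt{67})/2\approx 9.0927$. The uncapacitated problem is far better understood: its hardness threshold of about $1.463$~\cite{GK} has recently been matched, see~\cite{HMM}.

\smallskip

Smaller ratios are known for cardinality facility cost (CFL-CFC), where $o_i=1$ for all $i$. Levi et al.~\cite{LSS} gave a $5$-approximation and Kao~\cite{Kao} a $4$-approximation, both by LP rounding. Friggstad and Wu~\cite{FW} obtained $3+\eps$ by multi-swap local search and showed that $3$ is tight for their framework. In separate work~\cite{FW2}, they obtained $1+\sqrt2+\eps$ for a variant in which all facilities share one matroid constraint.

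\subsection{Our Contribution}

Our main result holds for arbitrary opening costs and capacities.

\begin{theorem}\label{thm-main}
CFL admits a deterministic polynomial-time $2.7$-approximation algorithm.
\end{theorem}

This improves both the ratio $9.0927$ of~\cite{Kao} and the ratio $5+\eps$ of~\cite{BGG}. Unlike the guarantee of~\cite{Kao}, ours is relative to the integral optimum, so it gives no new bound on the integrality gap of the MFN relaxation. The exponent of the running time is a very large constant, which we have not tried to reduce.

\smallskip

The hardest step of the analysis disappears when the opening costs are comparable.

\begin{theorem}\label{thm-spread}
For all constants $\Lambda\ge1$ and $\delta>0$, there is a deterministic polynomial-time $(1+\sqrt2+\delta)$-approximation algorithm for the instances of CFL with $1\le o_i\le\Lambda$ for all $i\in\F$.
\end{theorem}

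The case $\Lambda=1$ improves the ratios of~\cite{Kao,FW} for CFL-CFC.

\paragraph{Overview of Algorithms and Techniques.}

Local search bounds the cost of a facility by trying to close it, and this is difficult when the facilities around it are full. We therefore change the objective. Besides its opening cost, an open facility $i$ pays $o_i/u_i$ for each client it serves. If a fraction $\rho_i$ of its capacity is unused, then the moves that add an optimal facility already account for $(1-\rho_i)o_i$. It remains to close $i$ with weight $\rho_i$ only.

\smallskip

These are exactly the weights that the capacities can support. Consider the current facilities whose clients would move to one optimal facility $k$. When one of them is closed, it either sends these clients to the spare capacity of the others, or it \emph{calls} $k$, meaning that $k$ is opened in the same move. Lemma~\ref{lem-share} shares the spare capacity so that the calls to $k$ have total weight at most one. The resulting detours cost at most twice the optimal assignment cost. This suffices for Theorem~\ref{thm-spread}.

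\smallskip

With general costs, an expensive facility may call too many cheap ones for us to enumerate. We let a closed facility leave a \emph{hub} behind. Much cheaper facilities can be rented by the unit through the hub, at a discounted price, and every closing is followed by a greedy procedure that opens facilities. A final greedy augmentation pays back the discount. The rentals are then rounded, at the extra cost of one cheap facility per hub.

\smallskip

Several ingredients come from earlier work. Path decompositions, and the use of spare capacity in lightly loaded facilities, go back to~\cite{KPR,CW,PTW}. Detours through a common optimal facility appear in Arya et al.~\cite{Arya}. The price $o_i/u_i$ is familiar from soft capacities~\cite{JV,MYZ}, and local search on a modified objective was applied to $k$-median by Cohen-Addad et al.~\cite{CGHOS}. Following a local move by a greedy algorithm is an idea that Cohen-Addad, Grandoni, Lee, and Schwiegelshohn~\cite{CGLS} used for the uncapacitated problem. Greedy augmentation is due to~\cite{GK,CG,MYZ}, and our rounding at a hub is the single-node rounding of~\cite{LSS}.

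\paragraph{Organization of this paper.}

Section~\ref{sec-alg} describes the algorithm for CFL, and Section~\ref{sec-alg-spread} specializes it to comparable opening costs. The two guarantees are proved in Sections~\ref{sec-proof} and~\ref{sec-proof-spread}.

\subsection{Preliminaries}

We assume that the instance is feasible, that its data are rational, and that the capacities are positive integers. Let $p_i:=o_i/u_i$, let $o(A):=\sum_{i\in A}o_i$, and let $x^+:=\max\{x,0\}$. Fix an optimal solution. Denote its set of open facilities by $O$, its opening cost by $F^*$, and its assignment cost by $C^*$, so that $\OPT=F^*+C^*$.

\paragraph{Assignments with prices.}

An \emph{assignment} is a vector $x\ge0$ with $\sum_i x_{i,j}=1$ for every client $j$, in which the \emph{load} $\sum_j x_{i,j}$ of every facility $i$ is at most $u_i$. For a price vector $\pi\in[0,\infty]^{\F}$, let
$$T(\pi)\;:=\;\min_{x}\;\sum_{i\in\F,\;j\in\D}(c_{i,j}+\pi_i)\cdot x_{i,j},$$
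where $x$ ranges over the assignments and $\infty\cdot0=0$. This is a transportation problem. Hence $T(\pi)$, and an integral minimizer if $T(\pi)$ is finite, can be computed in polynomial time.

\smallskip

Apart from standard facts on flows, the only outside result that we use is the following. It supplies our starting point.

\begin{lemma}[\cite{BGG}; also~\cite{Kao}]\label{lem-start}
A feasible solution of cost at most $10\cdot\OPT$ can be computed in deterministic polynomial time.
\end{lemma}

Let $S_0$ be the set of open facilities of this solution, and let $Z$ be its cost. We may assume $Z>0$.

\section{$2.7$-Approximation for CFL}\label{sec-alg}

The algorithm has a rational accuracy parameter $0<\eps<1$ and two constants,
$$\lambda:=1.18\qquad\text{and}\qquad\nu:=2/3.$$

\paragraph{States and the Potential.}

A \emph{state} is a pair $(S,H)$ of subsets of $\F$. The members of $S$ are \emph{open} and the members of $H$ are \emph{hubs}. Being a hub gives a facility no capacity. For $i\in\F$, define
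$$d_H(i):=\min\left\{\,c_{h,i}\;:\;h\in H,\ o_i\le\eps^2o_h\,\right\}
\qquad\text{and}\qquad r_H(i):=p_i+2\,d_H(i),$$
with $\min\emptyset=\infty$. We call $r_H(i)$ the \emph{rent} of $i$. The prices and the potential of the state are
$$\pi_i:=\begin{cases}\min\{p_i,\ \nu\, r_H(i)\},&\text{if } i\in S,\\ \nu\, r_H(i),&\text{otherwise,}\end{cases}
\qquad\qquad
\Phi(S,H):=\lambda\, o(S)+\eps\lambda\, o(H)+T(\pi).$$

\paragraph{The Greedy Procedure.}

The input consists of prices $\pi$ with $T(\pi)<\infty$, finite \emph{target prices} $0\le\tau\le\pi$, and \emph{fees} $b_i\ge0$. For $A\subseteq\F$, let $\pi^A$ agree with $\tau$ on $A$ and with $\pi$ elsewhere.

The procedure starts with $A=\emptyset$. The \emph{gain} of a facility $i$ is $T(\pi^A)-T(\pi^{A\cup\{i\}})$. As long as some facility has a gain larger than its fee, the procedure adds to $A$ such a facility with the smallest ratio of fee to gain. It then returns $A$.

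\paragraph{Completing a State.}

To \emph{complete} a state $(S,H)$ of finite potential, run the greedy procedure on its prices, with targets $\tau_i=\min\{p_i,\nu r_H(i)\}$ and fees $b_i=\lambda o_i$. Add the returned set to $S$. Then delete from $S$ every $i$ with $\nu r_H(i)<p_i$.

The deletions change no price, and neither step increases the potential. A completed state satisfies
\begin{equation}\label{eq-complete}
\pi_i=p_i\quad\text{for all } i\in S,\qquad\qquad \Phi(S\cup\{k\},H)\ge\Phi(S,H)\quad\text{for all } k\notin S.
\end{equation}

\paragraph{The Local Search.}

Start from the completion of $(S_0,\emptyset)$. A \emph{move} from the current state $(S,H)$ is a pair $(s,K)$ with $s\in S$, $K\subseteq\F\setminus S$, and $|K|\le\eps^{-3}$, such that the state
$$\big(\,(S\setminus\{s\})\cup K,\ \ H\cup\{s\}\,\big)$$
has finite potential. The outcome of the move is the completion of this state. The search performs moves as long as one of them lowers the potential by more than $\eta:=\eps Z/|\F|$.

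\paragraph{Final Output.}

Let $(S,H)$ be the state at which the search stops. Define the undiscounted prices $\hat\pi_i:=0$ for $i\in S$ and $\hat\pi_i:=r_H(i)$ for $i\notin S$. Run the greedy procedure on $\hat\pi$ with targets $0$ and fees $o_i$, and let $A$ be the result. Compute an integral minimizer of $T(\hat\pi^A)$.

Attach each facility $i\notin S\cup A$ of positive load to a hub that attains $d_H(i)$. Let $G_h$ be the set of facilities attached to $h$. Sort $G_h$ by nondecreasing $p_i+c_{h,i}$, and take the shortest prefix whose capacity covers the total load of $G_h$. The algorithm opens $S$, $A$, and these prefixes, and it outputs a min-cost integral assignment to them.

\begin{theorem}\label{thm-alg}
For every fixed $\eps$, the algorithm runs in polynomial time and returns a feasible solution of cost at most
$$2.697\cdot F^*+2.695\cdot C^*+60\,\eps\cdot\OPT.$$
\end{theorem}

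Choosing $\eps=1/20000$ gives Theorem~\ref{thm-main}.

\section{$(1+\sqrt2+\delta)$-Approximation for Comparable Costs}\label{sec-alg-spread}

Suppose that $1\le o_i\le\Lambda$ for all $i$, and choose $\eps$ with $\eps^2\Lambda<1$. All rents are then infinite. Run the local search with a rational constant $\lambda\ge1$ in place of $1.18$. Output the final set $S$ with a min-cost integral assignment.

\begin{theorem}\label{thm-alg-spread}
This algorithm runs in polynomial time and returns a feasible solution of cost at most $(1+\lambda)\,F^*+(1+2/\lambda)\,C^*+40\,\eps\cdot\OPT$.
\end{theorem}

Taking $\lambda$ close to $\sqrt2$ and $\eps$ small gives Theorem~\ref{thm-spread}.

\section{Proof of Theorem~\ref{thm-alg}}\label{sec-proof}

Section~\ref{sub-feas} treats the running time and the rounding, and Section~\ref{sub-tools} develops two general tools. Sections~\ref{sub-slack} to~\ref{sub-close} bound the opening cost of the final state. Section~\ref{sub-overall} adds the cost of the final stage. Before that last section, we use only that $\lambda\ge1$.

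\paragraph{Notation for the proof.}

Let $\pi$ be a price vector with $T(\pi)<\infty$, and let $\sigma\colon\D\to\F$ be an integral minimizer, with loads $\ell_i$. Let $\sigma^*$ be any other integral assignment, with loads $\ell^*_i$.

Draw an arc from $\sigma(j)$ to $\sigma^*(j)$ for each client $j$. Decompose the arcs into cycles and paths so that $(\ell_i-\ell_i^*)^+$ paths start at $i$ and $(\ell^*_i-\ell_i)^+$ paths end at $i$. Loops count as cycles. Then add $\min\{\ell_i,\ell_i^*\}$ \emph{empty} paths from $i$ to itself. In the resulting family $\PP$, exactly $\ell_i$ paths start at $i$ and exactly $\ell_i^*$ paths end at $i$.

For $P\in\PP$, let $s(P)$ be its start and $t(P)$ its end. Let $C_P$ and $C^*_P$ be the total assignment costs of its clients under $\sigma$ and $\sigma^*$. Define
$$a_P:=\pi_{s(P)}+C_P-C^*_P.$$
This is the saving from shifting the clients of $P$ to $\sigma^*$, before the price at $t(P)$ is paid. Let $C_\circ$ and $C^*_\circ$ be the two assignment costs of the clients on cycles. We have
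\begin{equation}\label{eq-paths}
c_{s(P),t(P)}\le C_P+C_P^*\qquad\text{and}\qquad C_\circ\le C^*_\circ.
\end{equation}
The first bound is the triangle inequality. The second holds because $\sigma$ is optimal and shifting the cycles changes no load.

\subsection{The feasibility and the running time}\label{sub-feas}

\begin{lemma}\label{lem-feas}
The algorithm runs in polynomial time, and its final state satisfies $o(S)\le2Z$. The output is feasible and costs at most
$$o(S)+o(A)+T(\hat\pi^A)+2\eps Z.$$
\end{lemma}

\begin{proof}
An open facility pays at most $p_iu_i=o_i$ for its load, so $\Phi(S_0,\emptyset)\le(\lambda+1)Z\le2\lambda Z$. The potential is nonnegative and never increases. Hence at most $2\lambda|\F|/\eps$ moves are performed, and at the end $o(S)\le2Z$ and $\eps^2o(H)\le2\eps Z$. Each state has $|\F|^{O(\eps^{-3})}$ moves, and each run of the greedy procedure solves $O(|\F|^2)$ transportation problems. The final run is well-defined because $\hat\pi$ is finite wherever the prices of the final state are.

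Now consider a hub $h$. For $i\in G_h$, let $n_i$ be the load of $i$ in the minimizer of $T(\hat\pi^A)$. Let $n'_i$ be the loads obtained by filling $G_h$ in sorted order with the same total. The sorting gives
$$\sum_{i\in G_h}n_i'\,(p_i+c_{h,i})\;\le\;\sum_{i\in G_h}n_i\,(p_i+c_{h,i}).$$
Moving the clients through $h$ realizes the new loads at an extra cost of at most $\sum_i(n_i+n_i')\,c_{h,i}$. All facilities of the prefix except possibly the last are full, so the prefix costs at most $\sum_i n_i'p_i+\eps^2o_h$ to open. The two amounts add up to at most $\sum_i n_i\,r_H(i)+\eps^2o_h$. The first term is what $T(\hat\pi^A)$ pays in prices for $G_h$. Summing over the hubs proves the lemma.
\end{proof}

\subsection{Reroutings and the greedy procedure}\label{sub-tools}

A \emph{rerouting} consists of numbers $y_{P,i}\ge0$, for $P\in\PP$ and $i\in\F$, such that $y_P:=\sum_iy_{P,i}\le1$ for every $P$. We say that it \emph{sends} the fraction $y_{P,i}$ of $P$ to $i$. Its loads are
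$$\ell'_i:=\sum_{P:\,s(P)=i}(1-y_P)+\sum_{P}y_{P,i}.$$
Counting the empty and the nonempty paths at $i$ separately shows the following.
\begin{equation}\label{eq-cap}
\text{If only paths ending at $i$ are sent to $i$, then }\ell'_i\le\max\{\ell_i,\ell_i^*\}\le u_i.
\end{equation}

\begin{lemma}\label{lem-reroute}
Let $y$ be a rerouting with $\ell'\le u$. Let $\pi'$ be prices with $\pi'_{s(P)}\le\pi_{s(P)}$ whenever $y_P<1$. Then
$$T(\pi')\;\le\; T(\pi)+\sum_{P,\,i}y_{P,i}\cdot\left(\pi'_i+c_{t(P),i}-a_P\right).$$
\end{lemma}

\begin{proof}
For each $P$, shift a fraction $y_P$ of each of its clients from $\sigma$ to $\sigma^*$. The assignment cost changes by $\sum_Py_P(C_P^*-C_P)$. A facility $k$ now holds the demand $\sum_{s(P)=k}(1-y_P)+\sum_{t(P)=k}y_P$. We can therefore move, for all $P$ and $i$, an amount $y_{P,i}$ of demand from $t(P)$ to $i$, at an extra cost of at most $c_{t(P),i}$ per unit. The result is an assignment with loads $\ell'$. In prices it pays at most $\sum_P(1-y_P)\pi_{s(P)}+\sum_{P,i}y_{P,i}\pi_i'$, whereas $\sigma$ pays $\sum_P\pi_{s(P)}$.
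\end{proof}

The next lemma is the usual guarantee of greedy augmentation~\cite{GK,CG,MYZ}. We prove it in the form needed here.

\begin{lemma}\label{lem-greedy}
Let $A$ be returned by the greedy procedure on $(\pi,\tau,b)$. For every $K\subseteq\F$ and $0<\theta\le1$,
$$b(A)+T(\pi^A)\;\le\;\ln(1/\theta)\cdot b(K)+\theta\cdot T(\pi)+(1-\theta)\cdot T(\pi^K).$$
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq-subadd}
T(\pi)-T(\pi^K)\;\le\;\sum_{k\in K}\left(T(\pi)-T(\pi^{\{k\}})\right).
\end{equation}
Let $\sigma^*$ be an integral minimizer of $T(\pi^K)$. By~\eqref{eq-paths}, the left side is at most $\sum_P(a_P-\pi^K_{t(P)})$. For a facility $k$, send all paths ending at $k$ to $k$. By~\eqref{eq-cap} and Lemma~\ref{lem-reroute}, their terms in this sum add up to at most $T(\pi)-T(\pi^{K\cap\{k\}})$. Summing over $k$ gives~\eqref{eq-subadd}.

Let $B:=b(K)$. For the current set $A$ of the procedure, let $Y:=T(\pi^A)-T(\pi^K)$. Apply~\eqref{eq-subadd} to $\pi^A$ and use $T(\pi^{A\cup K})\le T(\pi^K)$. This shows that the current gains of the members of $K$ add up to at least $Y$.

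Define the nonincreasing function $\gamma$ by $\gamma(x):=1$ for $x\le B$ and $\gamma(x):=B/x$ for $x>B$. Let $\Gamma(Y):=\int_0^Y\gamma(x)\,dx$. The facility chosen in a step has a ratio of fee to gain of at most $\gamma(Y)$. For $Y\le B$ this holds because its gain exceeds its fee, and for $Y>B$ it follows by averaging over $K$. A step with gain $g$ thus pays at most $\gamma(Y)g\le\Gamma(Y)-\Gamma(Y-g)$, and so $b(A)+\Gamma(Y)$ never increases.

At termination no gain exceeds its fee. Hence $Y\le B$ and $\Gamma(Y)=Y$. With $Y_0:=T(\pi)-T(\pi^K)\ge0$, we get
$$b(A)+Y\;\le\;\Gamma(Y_0)\;\le\;\theta Y_0+\int_0^{B/\theta}(\gamma(x)-\theta)\,dx\;=\;\theta Y_0+B\ln(1/\theta).$$
Adding $T(\pi^K)$ to both sides proves the lemma.
\end{proof}

\subsection{The slack of the optimal facilities}\label{sub-slack}

From now on, $(S,H)$ is the final state, $\pi$ is its price vector, and $\sigma^*$ is the assignment of the optimal solution. Every path then ends in $O$. Define the \emph{slack} of $k\in O$ as
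$$\Delta_k\;:=\;\sum_{P:\,t(P)=k}(p_k-a_P)\;+\;\begin{cases}\lambda o_k,&\text{if }k\notin S,\\0,&\text{if }k\in S.\end{cases}$$

\begin{lemma}\label{lem-slack}
We have $\Delta_k\ge0$ for all $k\in O$. If $k\in O\cap S$, then $a_P\le p_k$ for every path $P$ ending at $k$.
\end{lemma}

\begin{proof}
If $k\in S$, send $P$ alone to $k$ and apply Lemma~\ref{lem-reroute} with $\pi'=\pi$. If $k\notin S$, send all paths ending at $k$ to $k$ and use the prices of $(S\cup\{k\},H)$. This gives $\Phi(S\cup\{k\},H)\le\Phi(S,H)+\Delta_k$. In both cases the claim follows from~\eqref{eq-complete}.
\end{proof}

Let $L:=S\setminus O$. For $s\in L$, let $\rho_s:=1-\ell_s/u_s$ be the unused fraction of its capacity. For $k\in O\setminus S$, let $\PP_{s,k}$ be the set of paths from $s$ to $k$, and let $w_{s,k}:=|\PP_{s,k}|$. Define
$$N_k:=\{\,s\in L\;:\;\rho_s>0,\ w_{s,k}>0\,\}\qquad\text{and}\qquad\phi_k:=\min_{s\in N_k}\,(p_s+c_{s,k}).$$
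We measure the cost of renting the end of a path $P$ by
$$e_P:=(\kappa-1)\,C_P+(\kappa+1)\,C_P^*,\qquad\text{where}\quad\kappa:=2\nu+\frac{\nu}{\lambda+1}.$$
Note that $1\le\kappa\le5/3$, and so $e_P\ge0$.

\begin{lemma}\label{lem-phi}
Let $k\in O\setminus S$, $s\in N_k$, and $P\in\PP_{s,k}$. Then
\begin{enumerate}
\item[(i)] $a_P\;\le\;\phi_k\;\le\; p_s+c_{s,k}\;\le\; a_P+2C_P^*$, and
\item[(ii)] $\nu\,(p_k+2c_{s,k})-a_P\;\le\;\Delta_k/\ell_k^*+e_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The facility that attains $\phi_k$ has at least one unit of spare capacity. Send to it any single path $P'$ ending at $k$. Lemma~\ref{lem-reroute} with $\pi'=\pi$ gives $a_{P'}\le\phi_k$. In particular, this holds for $P$. The last inequality of~(i) follows from~\eqref{eq-paths} and $\pi_s=p_s$.

Since $a_{P'}\le\phi_k$ for all $\ell_k^*$ paths ending at $k$, and since $o_k\ge\ell_k^*p_k$, we have
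$$\Delta_k/\ell_k^*\;\ge\;(\lambda+1)\,p_k-\phi_k.$$
With $\chi:=\nu/(\lambda+1)\le1$, this gives $\nu p_k\le\chi\,(\Delta_k/\ell_k^*+p_s+c_{s,k})$. Therefore
$$\nu\,(p_k+2c_{s,k})-a_P\;\le\;\Delta_k/\ell_k^*+\kappa\, c_{s,k}-C_P+C_P^*,$$
and~(ii) follows from~\eqref{eq-paths}.
\end{proof}

\subsection{Sharing the spare capacity}\label{sub-share}

Fix $k\in O\setminus S$ with $N_k\ne\emptyset$, and write $w_s:=w_{s,k}$. Every $s\in N_k$ has $0<\rho_s<1$. We reserve for $k$ the share
$$R_s\;:=\;\frac{w_s}{\ell_s}\,(u_s-\ell_s)\;=\;\frac{\rho_s}{1-\rho_s}\,w_s$$
of the spare capacity of $s$. Over all $k$, the shares of $s$ add up to at most $u_s-\ell_s$.

A \emph{plan} for $s\in N_k$ says what happens to the paths $\PP_{s,k}$ when $s$ is closed. It states whether $s$ \emph{calls} $k$, and it gives an amount $0\le z_{s,s'}\le R_{s'}$ for each $s'\in N_k\setminus\{s\}$. The \emph{remainder} $m_s:=w_s-\sum_{s'}z_{s,s'}$ must be nonnegative, and it must be zero unless $s$ calls $k$.

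\begin{lemma}\label{lem-share}
There are random plans for the members of $N_k$ such that
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{s\in N_k}\rho_s\cdot\Pr[\,s\text{ calls }k\,]\le1$, and
\item[(ii)] $\displaystyle\rho_s\,\E[m_s]+\sum_{s'\in N_k\setminus\{s\}}\rho_{s'}\,\E[z_{s',s}]\le w_s$ for every $s\in N_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each $s\in N_k$ the weight $v_s:=\min\{w_s,R_s\}$. This equals $w_s$ if $\rho_s\ge1/2$ and $R_s$ otherwise. Call $s$ \emph{dominant} if $\rho_s\ge1/2$ and $w_s>\sum_{s'\ne s}v_{s'}$. A dominant facility has more than half of the total weight, so there is at most one. If it exists, raise its weight to $v_s:=R_s$. Let $V$ be the total weight after this change. Every $s$ satisfies $\rho_sw_s\le v_s\le R_s$.

Define the plans as follows.
\begin{enumerate}
\item If $s$ is dominant, it calls $k$ and sets $z_{s,s'}:=v_{s'}$.
\item If $s$ is not dominant and $w_s+v_s>V$, it calls $k$ and sets $z_{s,s'}:=0$.
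\item Otherwise, with probability $v_s/V$ it calls $k$ and sets $z_{s,s'}:=0$. With the remaining probability it does not call $k$ and sets $z_{s,s'}:=w_sv_{s'}/(V-v_s)$.
\end{enumerate}
In all cases $z_{s,s'}\le v_{s'}\le R_{s'}$, and the remainders are as required. We claim that
\begin{equation}\label{eq-share}
\rho_s\cdot\Pr[\,s\text{ calls }k\,]\le\frac{v_s}{V}\qquad\text{and}\qquad\rho_s\,\E[z_{s,s'}]\le\frac{v_sv_{s'}}{V}.
\end{equation}

In the first two cases we have $w_s+v_s>V$ and $v_s=R_s$. In the first case this follows from the definitions. In the second, $w_s$ exceeds the total weight of the others, and so $\rho_s<1/2$, since $s$ would otherwise be dominant. In both cases it follows that $\rho_s=R_s/(R_s+w_s)<v_s/V$, which implies~\eqref{eq-share}. In the third case the first bound is immediate, and $\rho_s\E[z_{s,s'}]=\rho_sw_sv_{s'}/V\le v_sv_{s'}/V$.

Summing the first bound of~\eqref{eq-share} gives~(i). If $s$ is not dominant, then $v_s\le w_s$, and by~\eqref{eq-share} the left side of~(ii) is at most
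$$w_s\cdot\frac{v_s}{V}+v_s\cdot\left(1-\frac{v_s}{V}\right)\;\le\; w_s.$$
If $s$ is dominant, then $m_s=w_s-\sum_{s'\ne s}v_{s'}$, and $\rho_{s'}z_{s',s}\le\rho_{s'}w_{s'}\le v_{s'}$ for each $s'\ne s$. Hence~(ii) holds for it as well.
\end{proof}

\subsection{The cost incurred by $S$}\label{sub-close}

Draw the plans of Lemma~\ref{lem-share} for every $k$, and write their amounts as $z^k_{s,s'}$ and $m_s^k$. Let $\bar a_{s,k}$ and $\bar e_{s,k}$ be the averages of $a_P$ and $e_P$ over $\PP_{s,k}$. We use the constants
$$\theta:=3/5,\qquad\omega:=\ln(1/\theta)-(1-\theta)>0,\qquad\xi:=\theta\,(\kappa-1).$$

Consider $s\in L$ with $\rho_s>0$. Divide the facilities called by $s$ into the set $K_s$ of those with $o_k>\eps^2o_s$ and the set $J_s$ of those with $o_k\le\eps^2o_s$. Define
\begin{align*}
Q_s&:=\sum_{P:\;s(P)=s,\ t(P)\in S}\left(p_{t(P)}-a_P\right),\qquad\qquad
M_s:=\sum_{k\in J_s}m_s^k\,\bar e_{s,k},\\[4pt]
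D_s&:=\sum_{k:\,s\in N_k}\ \sum_{s'\in N_k\setminus\{s\}}z^k_{s,s'}\cdot\left(p_{s'}+c_{s',k}-\bar a_{s,k}\right).
\end{align*}
These are the costs of using optimal facilities that are already open, of renting, and of the detours. All their summands are nonnegative, by Lemma~\ref{lem-slack} and Lemma~\ref{lem-phi}(i).

\begin{lemma}\label{lem-close}
For every outcome of the plans,
$$(1-\eps)\lambda o_s\;\le\;\eta+Q_s+D_s+\theta M_s+\sum_{k\in K_s}(\Delta_k+\eps\lambda o_k)+\sum_{k\in J_s}(\Delta_k+\omega\lambda o_k).$$
\end{lemma}

\begin{proof}
All terms on the right are nonnegative. If $|K_s|>\eps^{-3}$, then $\eps\, o(K_s)\ge o_s$ and we are done.

Otherwise, let $\pi'$ be the prices of the state $\big((S\setminus\{s\})\cup K_s,\,H\cup\{s\}\big)$. We have $\pi'_i\le\pi_i$ for $i\ne s$, and $\pi'_i\le p_i$ for every $i$ open in this state. Since $s$ is now a hub, we also have $\pi'_k\le\nu(p_k+2c_{s,k})$ for $k\in J_s$. Consider the following rerouting.
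\begin{itemize}
\item Each path from $s$ that ends in $O\cap S$ is sent to its end.
\item Each path that ends in $K_s$, wherever it starts, is sent to its end.
\item For each $k\notin K_s$ with $s\in N_k$, every path in $\PP_{s,k}$ is split. The fraction $z^k_{s,s'}/w_{s,k}$ is sent to $s'$, and the fraction $m^k_s/w_{s,k}$ is sent to $k$. The latter is zero unless $k\in J_s$.
\end{itemize}
Every path from $s$ is sent in full. The facilities in $O$ respect their capacities by~\eqref{eq-cap}. A facility in $L\setminus\{s\}$ receives at most the sum of its reserved shares, and no other facility receives anything. Lemma~\ref{lem-reroute} therefore applies. Together with Lemma~\ref{lem-phi}(ii) and $m_s^k\le\ell_k^*$, it gives
\begin{equation}\label{eq-first}
T(\pi')-T(\pi)\;\le\; Q_s+D_s+\sum_{k\in K_s}(\Delta_k-\lambda o_k)+\sum_{k\in J_s}\Delta_k+M_s.
\end{equation}
In particular, $T(\pi')$ is finite and $(s,K_s)$ is a move.

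Let $\pi''$ be the prices when $J_s$ is opened as well. The same rerouting, with $K_s\cup J_s$ in place of $K_s$, gives
\begin{equation}\label{eq-second}
T(\pi'')-T(\pi)\;\le\; Q_s+D_s+\sum_{k\in K_s\cup J_s}(\Delta_k-\lambda o_k).
\end{equation}

Apply Lemma~\ref{lem-greedy}, with $K=J_s$, to the completion in the move $(s,K_s)$. The move changes the potential by at most
$$-(1-\eps)\lambda o_s+\lambda\, o(K_s)+\ln(1/\theta)\,\lambda\, o(J_s)+\theta\, T(\pi')+(1-\theta)\,T(\pi'')-T(\pi).$$
The search has stopped, so this quantity is at least $-\eta$. Substituting~\eqref{eq-first} and~\eqref{eq-second} proves the lemma.
\end{proof}

Let $\PP_S$ be the set of paths that start in $S$. The paths in $\PP_R:=\PP\setminus\PP_S$ start at rented facilities.

\begin{lemma}\label{lem-detour}
Summing over all $s\in L$ with $\rho_s>0$, we have
$$\sum_s\rho_s\,\E[D_s+\theta M_s]\;\le\;\sum_{P\in\PP_S}\left(2C_P^*+\xi\,(C_P-C_P^*)^+\right).$$
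Moreover, $\sum_s\rho_s\,\E[D_s]\le\sum_{P\in\PP_S}2C_P^*$.
\end{lemma}

\begin{proof}
For $s\in N_k$, let $\alpha_{s,k}:=\phi_k-\bar a_{s,k}$ and $\beta_{s,k}:=p_s+c_{s,k}-\phi_k$. By Lemma~\ref{lem-phi}(i), both are nonnegative, and
$$w_{s,k}\,(\alpha_{s,k}+\beta_{s,k})\;\le\;\sum_{P\in\PP_{s,k}}2C_P^*.$$
The factor multiplying $z^k_{s,s'}$ in $D_s$ equals $\alpha_{s,k}+\beta_{s',k}$.

Fix a pair $(s,k)$ with $s\in N_k$, and let $f:=\rho_s\E[m_s^k]/w_{s,k}\in[0,1]$. In the sum of the terms $\rho_s\E[D_s]$, the coefficient of $\alpha_{s,k}$ is $\rho_s(w_{s,k}-\E[m^k_s])\le(1-f)\,w_{s,k}$. The coefficient of $\beta_{s,k}$ is also at most $(1-f)\,w_{s,k}$, by Lemma~\ref{lem-share}(ii). The pair therefore contributes at most $(1-f)\cdot2C_P^*$ for each $P\in\PP_{s,k}$. This proves the second claim.

To the sum of the terms $\rho_s\E[\theta M_s]$, the pair contributes at most $f\cdot\theta e_P$ for each $P\in\PP_{s,k}$. Since $\theta\kappa\le1$,
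$$\theta e_P\;=\;2\theta\kappa\, C_P^*+\xi\,(C_P-C_P^*)\;\le\;2C_P^*+\xi\,(C_P-C_P^*)^+.$$
Adding the two contributions proves the first claim.
\end{proof}

\begin{lemma}\label{lem-open}
We have
\begin{align*}
o(S)\;\le\;&(\lambda+1+\omega)\,F^*+4\eps Z+\sum_{P\in\PP}(C_P^*-C_P)-\nu\sum_{P\in\PP_R}r_H(s(P))\\
&+\frac1\lambda\sum_{P\in\PP_S}\left(2C_P^*+\xi\,(C_P-C_P^*)^+\right).
\end{align*}
\end{lemma}

\begin{proof}
Let $W$ be the last sum in the statement. Multiply the inequality of Lemma~\ref{lem-close} by $\rho_s/\lambda$, take expectations, and sum over $s$.

By Lemma~\ref{lem-slack}, $\sum_s\rho_sQ_s\le\sum_{k\in O\cap S}\Delta_k$. By Lemma~\ref{lem-share}(i), each $k\in O\setminus S$ is called with total weight at most one. Lemma~\ref{lem-detour} bounds the terms $D_s$ and $M_s$. Since $\lambda\ge1$ and the slacks are nonnegative, we obtain
\begin{equation}\label{eq-light}
(1-\eps)\sum_{s\in L}\rho_so_s\;\le\;\eps Z+(\omega+\eps)F^*+\sum_{k\in O}\Delta_k+\frac W\lambda.
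\end{equation}

The prices at the starts of the paths from $s\in L$ add up to $p_s\ell_s=(1-\rho_s)o_s$. A path $P\in\PP_R$ starts at the price $\nu r_H(s(P))$. Also, $p_k\ell_k^*\le o_k$ for $k\in O$. The definition of the slack thus gives
\begin{equation}\label{eq-heavy}
\sum_{k\in O}\Delta_k\;\le\;\lambda\, o(O\setminus S)+F^*-\sum_{s\in L}(1-\rho_s)o_s+\sum_{P\in\PP}(C_P^*-C_P)-\nu\sum_{P\in\PP_R}r_H(s(P)).
\end{equation}
Substitute~\eqref{eq-heavy} into~\eqref{eq-light}, and add $o(S\cap O)\le\lambda\, o(S\cap O)$. The lemma follows, because $\eps\, o(L)\le2\eps Z$ and $\eps F^*\le\eps Z$.
\end{proof}

\subsection{The overall guarantee}\label{sub-overall}

It remains to bound $o(A)+T(\hat\pi^A)$. The assignment $\sigma$ shows that
$$T(\hat\pi)\;\le\; C_\circ+\sum_{P\in\PP}C_P+\sum_{P\in\PP_R}r_H(s(P)).$$
Next, shift to $\sigma^*$ the clients of all paths in $\PP_R$, and of those paths in $\PP_S$ with $C_P>C_P^*$. This respects the capacities by~\eqref{eq-cap}, and it leaves no load outside $S\cup O$. Hence
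$$T(\hat\pi^O)\;\le\; C_\circ+\sum_{P\in\PP_R}C_P^*+\sum_{P\in\PP_S}\left(C_P-(C_P-C_P^*)^+\right).$$
Lemma~\ref{lem-greedy}, with $K=O$ and with $\nu$ as its parameter, now gives
\begin{align*}
o(A)+T(\hat\pi^A)\;\le\;&\ln(1/\nu)\,F^*+C_\circ+\sum_{P\in\PP_R}\big(\nu C_P+(1-\nu)C_P^*+\nu\, r_H(s(P))\big)\\
&+\sum_{P\in\PP_S}\left(C_P-(1-\nu)(C_P-C_P^*)^+\right).
\end{align*}

Add this to the inequality of Lemma~\ref{lem-open}. The rents cancel, and the assignment costs contribute as follows.
\begin{itemize}
\item The cycles contribute $C_\circ\le C^*_\circ$.
\item A path in $\PP_R$ contributes $(2-\nu)C_P^*-(1-\nu)C_P\le2C_P^*$.
\item A path in $\PP_S$ contributes
$$\left(1+\frac2\lambda\right)C_P^*+\left(\frac\xi\lambda-(1-\nu)\right)(C_P-C_P^*)^+.$$
For $\lambda=1.18$ we have $\kappa<1.64$, and so $\xi<0.384<\lambda(1-\nu)$. The second term is therefore not positive.
\end{itemize}
By Lemma~\ref{lem-feas}, the output costs at most
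$$\big(\lambda+1+\omega+\ln(1/\nu)\big)\,F^*+\left(1+\frac2\lambda\right)C^*+6\eps Z.$$
The first coefficient equals $1.78+\ln(5/2)<2.697$. The second equals $1+2/1.18<2.695$. Since $Z\le10\cdot\OPT$, Theorem~\ref{thm-alg} follows.\qed

\section{Proof of Theorem~\ref{thm-alg-spread}}\label{sec-proof-spread}

The running time is bounded as in Lemma~\ref{lem-feas}. Since $\eps^2\Lambda<1$, no two facilities satisfy $o_i\le\eps^2o_h$. Thus $\sigma$ uses only facilities in $S$, the set $\PP_R$ is empty, and every set $J_s$ is empty.

The terms of Lemma~\ref{lem-close} that involve $M_s$ and $\omega$ then vanish. Using the second claim of Lemma~\ref{lem-detour}, the proof of Lemma~\ref{lem-open} gives
$$o(S)\;\le\;(\lambda+1)\,F^*+4\eps Z+\sum_{P\in\PP}\left(\Big(1+\frac2\lambda\Big)C_P^*-C_P\right).$$
Add the assignment cost $C_\circ+\sum_PC_P$ of $\sigma$. The theorem follows from $C_\circ\le C_\circ^*$ and $Z\le10\cdot\OPT$.\qed

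\end{document}
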